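# Detectable misspecification and convergence rates for dose-response estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating a dose-response curve at a point when the nuisance functions are $\alpha$-smooth in the dose and lie in otherwise arbitrary convex classes. Suppose that $n$ observations suffice to detect every misspecification of the nuisances of $L_2$ size $\rho$. How much confounding bias can then be corrected? For $\alpha\ge1/2$, we show that the largest minimax error among such models is
$$n^{-\alpha/(2\alpha+1)}+(n\rho^6)^{\alpha/(2\alpha+1)}+n\rho^4,$$
up to factors $n^{o(1)}$. The upper bound is attained by a higher-order estimator whose basis is derived from the geometry of the classes. It requires no smoothness in the covariates, no bound on the projection kernel and no uniformly consistent density estimator, and it improves polynomially on the doubly robust product bound. For a fixed model that is testable at rate $n^{-\tau}$ at every sample size, the threshold that guarantees the oracle rate is $\tau=1/3$. For every smaller $\tau$, there is such a model in which no estimator improves polynomially on a first-order estimator.

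## 1 Introduction

Estimating the effect of a continuous treatment from observational data requires an outcome regression and a treatment density. First-order doubly robust estimators have a bias bounded by the product of the errors in these two functions. Bonvini and Kennedy (2022) showed that higher-order corrections remove much of this bias in Hölder models.

In discussing their simulations, they caution that an analyst might have detected the misspecification that their corrections repair. They call for examples in which this cannot happen. This raises the question of how detection and correction are related. One direction is immediate: a correction that reliably changes the answer only when the fit is wrong is itself a test of the fit. We study the converse. *If every misspecification of a given size can be detected, how accurately can the dose-response be estimated?*

Hölder models suggest an optimistic answer. With $d$ covariates and smoothness $d/4$, the testing radius is at least of order $n^{-1/4}$ (Ingster, 1987), and higher-order estimators already attain the oracle rate. General convex models turn out to behave differently.

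### 1.1 Notation & setup

We observe $n$ iid copies of $Z=(Y,A,X)\in\{0,1\}\times[0,1]\times[0,1]^d$. Let $\mu(a,x)=\mathbb E(Y\mid A=a,X=x)$. Let $p(a,x)$ be the density of $(A,X)$ and $p(x)$ that of $X$. For a fixed $t\in(0,1)$, the target is
$$\theta=\int\mu(t,x)\,p(x)\,dx .$$
Fix $\alpha\ge1/2$ and $B\ge2$. All nuisance functions satisfy the following assumptions.

1. Positivity and boundedness: $1/2\le p(a,x)\le2$ and $1/4\le\mu(a,x)\le3/4$.
2. Smoothness in the dose: for every $x$, the functions $\mu(\cdot,x)$ and $p(\cdot,x)$ have Hölder-$\alpha$ norm at most $B$.

A *convex model* is a product $\mathcal P=\mathcal M\times\mathcal D$ of a convex class of such regressions and a convex class of such densities. Its minimax risk is
$$\mathcal R_n(\mathcal P)=\inf_{\hat\theta}\sup_{\mathcal P}\mathbb E|\hat\theta-\theta|.$$
Its *differences* are the elements of $(\mathcal M-\mathcal M)\cup(\mathcal D-\mathcal D)$.

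**Definition 1.1.** The model is *$\rho$-testable at sample size $n$* if every $(\bar\mu,\bar p)\in\mathcal P$ admits a test based on $n$ observations with two properties. It rejects with probability at most $1/4$ under $(\bar\mu,\bar p)$. It rejects with probability at least $3/4$ under every $(\mu,p)\in\mathcal P$ with $\|\mu-\bar\mu\|\vee\|p-\bar p\|\ge\rho$.

Unmarked norms and inner products of functions are in Lebesgue $L_2$. We write $N(\mathcal F,u)$ for the smallest size of a $u$-net contained in $\mathcal F$, and set
$$\kappa=2+1/\alpha\in(2,4],\qquad L=\log n.$$
The *oracle rate* is $n^{-1/\kappa}=n^{-\alpha/(2\alpha+1)}$. Unless stated otherwise, constants depend only on $(\alpha,B,t)$ and $n$ exceeds such a constant. All estimates of $\theta$ are truncated to $[0,1]$.

Let $K$ be a bounded kernel supported in $\{|u|\le t\wedge(1-t)\}$, with integral one and vanishing moments of all positive integer orders below $\alpha$. For $b\le1$, put $K_b(a)=b^{-1}K\{(a-t)/b\}$.

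### 1.2 Literature review

First-order estimators of $\theta$ were developed by Kennedy et al. (2017) and Colangelo and Lee (2026). Bonvini and Kennedy (2022) added corrections based on the higher-order influence functions of Robins et al. (2008, 2017). Zhang, Liu and Zhang (2026) obtain the same rate for a wider family of parameters. The bound of Bonvini and Kennedy is useful when there is a basis that approximates the nuisance errors, its projection kernel is suitably bounded, and the design density can be estimated uniformly. A general convex model supplies none of these.

Without structure beyond the nuisance error rates, first-order estimators of several functionals are unimprovable (Balakrishnan et al., 2023). When a function class is known, balancing can improve on the product bound for root-$n$ functionals (Hirshberg and Wager, 2021; Gu et al., 2026). Hu and Simchi-Levi (2026) characterize the risk in a black-box partially linear model. These results do not concern testing radii or evaluation at a dose. Liu, Mukherjee and Robins (2024) turn higher-order corrections into tests, which is the direction opposite to ours.

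Gerber and Polyanskiy (2024) observed a quadratic relation between the sample complexities of testing and estimation in several classes. Jia and Polyanskiy (2025) proved one direction of it, up to logarithms, for orthosymmetric convex Gaussian models. We need a version for our sampling model as a preliminary tool and prove it in Lemma 2.1. Combined with the product bound, it does not give the sharp answer.

### 1.3 Our main contributions

Our first contribution is a higher-order estimator for arbitrary convex classes (Theorem 3.2). If the classes have entropy $k$ at a given resolution, the product bound contains the term $(k/n)^{2\alpha/(2\alpha+1)}$. We reduce this term to $k/n$. Thus it involves the full sample size, although the target is local in the dose.

Our second and main contribution is the three-term rate in the abstract, with lower bounds for each term (Theorem 4.4). The lower bounds hold even when $X$ is known to be uniform.

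Finally, Theorem 4.5 gives the worst-case exponent for a fixed model that is testable at a polynomial rate at all sample sizes.

## 2 Doubly-robust estimators

### 2.1 Estimation of the nuisance functions

**Lemma 2.1.** Let a convex model be $\rho$-testable at sample size $n$, with $\rho\ge n^{-1/2}$. For $\mathcal F\in\{\mathcal M,\mathcal D\}$ and $u\ge2\rho$,
$$\log N(\mathcal F,u)\le\log N(\mathcal F,2u)+Cn^2\rho^4 .$$
In particular, $\log N(\mathcal F,2\rho)\lesssim n^2\rho^4L$.

Our upper bounds use testability only through a condition of the form
$$\log N(\mathcal M,\rho)\vee\log N(\mathcal D,\rho)\le k,\qquad k\ge L,\quad\rho\ge1/n. \tag{1}$$
We select from nets by the minimum-distance method of Yatracos (1985).

**Lemma 2.2.** Let $\psi$ lie in a Hilbert space. Suppose that for each $\phi$ a known statistic of $Z$ has mean $\langle\psi,\phi\rangle$ and variance at most $\sigma^2\|\phi\|^2$. Let $T$ be finite, with $\log(n|T|)\le cn$ for a small constant $c$. Then one can select $\hat\psi\in T$ such that, with probability at least $1-1/n$,
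$$\|\hat\psi-\psi\|^2\lesssim\operatorname{dist}(\psi,T)^2+\sigma^2\log(n|T|)/n .$$

*Proof.* Let $\phi$ range over the normalized differences of elements of $T$. Estimate each $\langle\psi,\phi\rangle$ by the median $M_\phi$ of order $\log(n|T|)$ block means. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-1/n$ all errors are at most $\epsilon=C\sigma\{\log(n|T|)/n\}^{1/2}$. Let $\hat\psi$ minimize $\max_\phi|\langle\cdot,\phi\rangle-M_\phi|$ over $T$. At the point $\psi^*\in T$ nearest to $\psi$, this criterion is at most $\|\psi^*-\psi\|+\epsilon$. Taking $\phi$ parallel to $\hat\psi-\psi^*$ gives $\|\hat\psi-\psi^*\|\le2(\|\psi^*-\psi\|+\epsilon)$. ∎

By Assumption 1, the $L_2$ distance between two densities of $Z$ is comparable to $\|\mu-\mu'\|+\|p-p'\|$. Assume (1), with $k/n$ below a small constant, and apply Lemma 2.2 to these densities on one fold of the sample. This gives a pilot $(\hat\mu,\hat p)\in\mathcal P$ satisfying
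$$\|\hat\mu-\mu\|^2+\|\hat p-p\|^2\lesssim\rho^2+k/n \tag{2}$$
with probability $1-O(1/n)$.

Write $m(x)=\mu(t,x)$ and $g(x)=p(t,x)$, with pilot versions $\hat m$ and $\hat g$. The estimated inverse treatment density at $t$ is $\hat w(x)=\hat p(x)/\hat g(x)$. Define three bounded functions of $x$:
$$v=m-\hat m,\qquad f=1-g/\hat g,\qquad s=p(x)-\hat wg=p(x)-\hat p(x)+\hat p(x)f .$$

A function $F$ of the dose with bounded Hölder norm satisfies $|F(t)|\lesssim b^{-1/2}\|F\|+b^\alpha$ for all $b\le1$, by comparison with $\int K_bF$. Optimizing over $b$ gives $|F(t)|^\kappa\lesssim\|F\|^2$. Applying this for each $x$, we find that (2) implies
$$\int(|v|^\kappa+|f|^\kappa+|s|^\kappa)\,dx\lesssim\rho^2+k/n . \tag{3}$$

### 2.2 Upper bound on the risk of the first-order estimator

The estimator $\hat\theta_1$ of Colangelo and Lee (2026) is the average, over a separate fold, of
$$\varphi_h(Z)=\hat m(X)+K_h(A)\hat w(X)\{Y-\hat m(X)\}.$$

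**Proposition 2.3.** Under (1), with $h=n^{-1/(2\alpha+1)}$,
$$\sup_{\mathcal P}\mathbb E|\hat\theta_1-\theta|\lesssim n^{-1/\kappa}+(\rho^2+k/n)^{2/\kappa}.$$

*Proof.* The claim is trivial unless $k/n$ is small. Given the pilot, the variance is $O\{1/(nh)\}$, and Assumption 2 gives
$$\mathbb E\varphi_h=\theta-\langle v,s\rangle+O(h^\alpha). \tag{4}$$
Now use $|\langle v,s\rangle|\le\|v\|_\kappa\|s\|_\kappa$ and (3). ∎

For a $\rho$-testable model, the remainder is $(n\rho^4)^{2/\kappa}$ up to logarithms. It reaches the oracle rate when $\rho$ is about $n^{-3/8}$.

## 3 Higher-order estimators

### 3.1 Preliminaries

A convex class with small entropy need not be close to any low-dimensional subspace. It does, however, have a subspace whose removal makes its entropy decay quadratically at coarser scales.

**Lemma 3.1.** Let $\mathcal C$ be a convex subset of a Hilbert space with diameter at most $D$. Let $T\subset\mathcal C$ be a $\delta$-net with $\log|T|\le k$, where $k\ge1$. There is an orthogonal projection $\Pi$ of rank $O(k)$ such that, for all $u>0$,
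$$\log N\{(I-\Pi)T,u\}\lesssim k\,(\delta/u)^2\log^4(2+D/\delta).$$
The constants are universal.

We obtain the subspace by fitting the class to Gaussian noise and taking the linear part of the fit. The first half of the proof is close to the geometric lemma of Milman and Szarek (2000) and uses Maurey's sampling argument. The second half adapts Pisier's bound on the Gaussian projection (Pisier, 1989).

### 3.2 Notation

Under (1), set
$$\Delta=n^{-1/\kappa}+\left(\rho^4+\frac{L^4k\rho^2}{n}\right)^{1/\kappa}+\frac kn,\qquad H=\Delta^{1/(2\alpha)},\qquad h=H^2 .$$
We may assume that $\Delta$ is below a small constant, since otherwise the estimate $1/2$ has error $O(\Delta)$.

For $b\in\{h,H\}$, define the residuals
$$R_1^b=\frac{K_b(A)\{Y-\hat m(X)\}}{\hat g(X)},\qquad R_2^b=1-K_b(A)\hat w(X).$$
They carry information on $\psi_1=v(1-f)$ and $\psi_2=s$. Indeed, given the pilot, there are functions $\psi_j^b$ such that for every $\phi$,
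$$\mathbb E\{R_j^b\phi(X)\}=\langle\psi_j^b,\phi\rangle,\qquad\|\psi_j^b-\psi_j\|_\infty\lesssim b^\alpha,\qquad\mathbb E\{R_j^b\phi(X)\}^2\lesssim\|\phi\|^2/b. \tag{5}$$

We also use two known, uniformly bounded convex classes of functions of $x$:
$$\mathcal C_1=\Big\{\int K_H\mu'\,da-\hat m:\mu'\in\mathcal M\Big\},\qquad\mathcal C_2=\Big\{\int(1-\hat wK_H)\,p'\,da:p'\in\mathcal D\Big\}.$$
They are images of $\mathcal M$ and $\mathcal D$ under affine maps with Lipschitz constant $O(H^{-1/2})$. Hence they have $\delta$-nets $T_j$ with $\delta\asymp\rho H^{-1/2}$ and $\log|T_j|\le k$. Let $\Pi_j$ be the projection given by Lemma 3.1, with kernel $\Pi_j(x,x')$. Put
$$S=\{x:\Pi_1(x,x)+\Pi_2(x,x)\le n\}.$$

### 3.3 The estimator

**Algorithm 1.** Split the sample into five nearly equal folds, with averages $\mathbb P_n^{(1)},\dots,\mathbb P_n^{(5)}$.

1. On fold 1, compute the pilot.
2. On fold 2, for $j=1,2$, select $\hat\chi_j$ from a minimal $\sqrt\Delta$-net of $(I-\Pi_j)T_j$. Use Lemma 2.2 with the statistics $R_j^H\,\{(I-\Pi_j)\phi\}(X)$.
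3. On folds 3 and 4, compute
$$\hat\psi_j(x)=1_S(x)\left[\hat\chi_j(x)+\mathbb P_n^{(j+2)}\{R_j^H\,\Pi_j(X,x)\}\right],\qquad j=1,2.$$
4. Return
$$\hat\theta=\mathbb P_n^{(5)}\left\{\varphi_h+R_1^h\hat\psi_2(X)+R_2^h\hat\psi_1(X)-\frac{K_H(A)\hat\psi_1(X)\hat\psi_2(X)}{\hat g(X)}\right\}.$$

Inside the subspaces, the smoothed residual functions are estimated without bias on independent folds, as in Newey and Robins (2018). Outside them, they are estimated nonlinearly. The last term in Step 4 is of order three and also corrects for the error in $\hat g$.

### 3.4 Upper bound on the risk

**Theorem 3.2.** For every convex model satisfying (1),
$$\sup_{\mathcal P}\mathbb E|\hat\theta-\theta|\lesssim n^{-1/\kappa}+\left(\rho^4+\frac{L^4k\rho^2}n\right)^{1/\kappa}+\frac kn .$$

**Example.** Suppose that each class consists of all mixtures of $q$ arbitrary candidate functions satisfying Assumptions 1–2. Then (1) holds with $\rho=1/n$ and $k\asymp qL$. The remainder $(qL/n)^{2\alpha/(2\alpha+1)}$ of Proposition 2.3 becomes $qL/n$.

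## 4 Lower bounds

### 4.1 Two hard models

We verify testability with the quadratic test of Ingster (1987).

**Lemma 4.1.** Let $U$ be a subspace of dimension at most $q$, and let $q,\Gamma\ge1$. Suppose that every difference $\psi$ satisfies $\|\psi\|\le\Gamma\|\Pi_U\psi\|+\eta$. Then the model is $C\Gamma^2(q^{1/4}n^{-1/2}+\eta)$-testable at sample size $n$.

*Proof.* Let $\mathbf e$ be the vector of an orthonormal basis of $U$, and put
$$W=\Big(\mathbf e(A,X)-\int\mathbf e\,\bar p,\ \ \mathbf e(A,X)\frac{Y-\bar\mu(A,X)}{\bar p(A,X)}\Big).$$
Its covariance matrix has bounded operator norm throughout the model, and its mean $\zeta$ vanishes under the null. We have $\|p-\bar p\|\le\Gamma|\zeta|+\eta$ and $\|\Pi_U(\mu-\bar\mu)\|\le|\zeta|+\|p-\bar p\|$. Hence both nuisance distances are at most $2\Gamma^2(|\zeta|+\eta)$. The $U$-statistic with kernel $W_1^TW_2$ has mean $|\zeta|^2$ and variance $O(|\zeta|^2/n+q/n^2)$. Reject when it exceeds a large multiple of $\sqrt q/n$, and apply Chebyshev's inequality. ∎

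In the first hard model, each confounding pattern carries a random label on a separate part of the covariate space. The presence of a label is easy to detect, but the label cannot be identified. By the width phenomenon underlying compressed sensing (Kashin, 1977), convex combinations cannot cancel the labels without also shrinking the confounding patterns.

**Proposition 4.2.** Let $1\le r\le n$, and let $\mathcal I$ be a set of $\Lambda\ge1$ integers in $[1,n^3]$. There is a convex model with uniform $X$ such that:

1. $\mathcal R_n\gtrsim(r/n)^{2/\kappa}$.
2. All differences have norm $O(\sqrt{r/n})$ and lie in a space of dimension $1+n^3+\sum_{j\in\mathcal I}j$.
3. For each $k\in\mathcal I$, there is a space $U_k$ of dimension $1+\sum_{j\in\mathcal I,\,j\le k}j$ such that every difference satisfies
$$\|\psi\|\lesssim\Lambda\{\|\Pi_{U_k}\psi\|+r/\sqrt{nk}\}.$$

The second hard model consists of many rare strata. Zeng et al. (2024) studied this obstacle for binary treatments. Our proof uses moment matching in the manner of Lepski et al. (1999).

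**Proposition 4.3.** For each integer $k\in[\sqrt n,n]$, there is a convex model with uniform $X$ whose differences span a space of dimension $O(kL)$ and for which $\mathcal R_n\ge e^{-C\sqrt L}\,k/n$.

### 4.2 The risk guaranteed by testability

Let $\mathcal R_n^*(\rho)$ be the supremum of $\mathcal R_n(\mathcal P)$ over convex models that are $\rho$-testable at sample size $n$.

**Theorem 4.4.** For $n^{-1/2}\le\rho\le n^{-1/4}$,
$$n^{-1/\kappa}+(n\rho^6)^{1/\kappa}+e^{-C\sqrt L}\,n\rho^4\ \lesssim\ \mathcal R_n^*(\rho)\ \lesssim\ n^{-1/\kappa}+(L^5n\rho^6)^{1/\kappa}+L\,n\rho^4 .$$

Write $\rho=n^{-\tau}$. Testability guarantees the oracle exponent exactly when
$$\tau\ge\max\left\{\frac13,\ \frac{3\alpha+1}{8\alpha+4}\right\}.$$
For every $\alpha$, this is weaker than the requirement $\tau\ge3/8$ from Proposition 2.3. For instance, if $\alpha=2$ and $\tau=7/20$, the product bound gives $n^{-8/25}$ and Algorithm 1 gives $n^{-2/5}$, up to logarithms.

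For $\alpha\ge1$, the middle term never determines the exponent on its own. For $1/2\le\alpha<1$ there are three regimes, and the middle term dominates when $(\alpha+1)/(2\alpha+4)<\tau<1/3$.

**Remark.** In Proposition 4.3, the nuisance functions at dose $t$ are constant on each of $k+1$ strata. The indicator basis therefore has no truncation bias. Take $k\asymp nh$ at the oracle bandwidth $h$. The risk is then at least $hn^{-o(1)}$, which exceeds the oracle rate $h^\alpha$ when $\alpha>1$. So the conditions of Bonvini and Kennedy (2022) on the projection kernel and on the density estimator cannot both be dropped.

### 4.3 Models that do not change with the sample size

Testability at all sample sizes is a stronger assumption, and it gives a different answer.

**Theorem 4.5.** Let $0<\tau\le1/3$ and $a_n=n^{-2\tau/\{\kappa(1-\tau)\}}$. Constants may also depend on $\tau$ and $C_0$.

1. If a convex model is $C_0n^{-\tau}$-testable at every $n$, the first-order estimator has risk $O(a_n)$.
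2. There is a single convex model with uniform $X$ that is $O(n^{-\tau}L^3)$-testable and satisfies $\mathcal R_n\gtrsim a_n/L^2$ for all large $n$.

The rate $a_n$ is the oracle rate only at $\tau=1/3$. In the model of part 2, higher-order corrections can gain at most logarithmic factors: Lemma 2.1 and Proposition 2.3 apply there with logarithmic losses. For $\tau>1/4$, this model is polynomially easier to test than the Hölder model of smoothness $d/4$, where such corrections attain the oracle rate.

## 5 Conclusions and future directions

We have determined how much accuracy for the dose-response follows from the ability to detect misspecification in a convex model. The best guarantee at a given sample size is attained by a higher-order estimator, and it is weaker than Hölder models suggest.

The exponents in Theorems 4.4 and 4.5 are sharp, but the subpolynomial factors remain open. We have not treated $\alpha<1/2$, where (3) no longer controls fourth moments. We have also not treated separate testing radii for the two nuisances, or a covariate density that is left unmodelled. Finally, Algorithm 1 uses known classes and searches over exponentially large nets. Whether its rate can be attained adaptively or in polynomial time is open.

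## Appendix A. Proof of Lemma 2.1

Let $T\subset\mathcal F$ be finite, with pairwise distances in $[2\rho,8\rho]$. We show that $\log|T|\lesssim n^2\rho^4$.

**Step 1: a sub-Gaussian prior.** In this step, take a point of $T$ as the origin. For a distribution $\nu$ on $T$, let $F_\nu$ be its mean. For $\lambda>0$, let $\nu^*$ maximize
$$\operatorname{Ent}(\nu)+\lambda\|F_\nu\|^2/2,$$
where $\operatorname{Ent}$ is Shannon entropy, and put $\bar F=F_{\nu^*}$. Entropy has infinite inward derivative at the boundary of the simplex, so the maximizer is interior. Hence $\nu^*(F)\propto e^{\lambda\langle F,\bar F\rangle}$ and
$$\max_F\nu^*(F)\le e^{128\lambda\rho^2}/|T|. \tag{6}$$

Up to a constant, the objective equals $-\mathrm{KL}(\nu\|\nu^*)+\lambda\|F_\nu-\bar F\|^2/2$. Maximality gives $\mathrm{KL}(\nu\|\nu^*)\ge\lambda\|F_\nu-\bar F\|^2/2$ for all $\nu$. As in Bobkov and Götze (1999), the variational formula for relative entropy yields
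$$\log\mathbb E_{\nu^*}e^{\langle F-\bar F,\phi\rangle}=\sup_\nu\{\langle F_\nu-\bar F,\phi\rangle-\mathrm{KL}(\nu\|\nu^*)\}\le\frac{\|\phi\|^2}{2\lambda}.$$

**Step 2: testing.** Fix the other nuisance function. By convexity, $\bar F\in\mathcal F$. The laws of one observation satisfy
$$\int\frac{dP_F\,dP_{F'}}{dP_{\bar F}}=1+\langle F-\bar F,\ \omega(F'-\bar F)\rangle .$$
Here $\omega=1/\bar F$ if $\mathcal F=\mathcal D$, and $\omega=p/\{\bar F(1-\bar F)\}$ if $\mathcal F=\mathcal M$. In both cases $\omega\le11$. By Step 1,
$$1+\chi^2\Big(\int P_F^n\,d\nu^*,\ P_{\bar F}^n\Big)\le\exp\{n^2(88\rho)^2/(2\lambda)\}.$$
Choose $\lambda=Cn^2\rho^2$ so that the total variation distance is at most $1/8$. The test of $\bar F$ then rejects with probability at most $3/8$ under the mixture. At most one point of $T$ is at distance less than $\rho$ from $\bar F$, and all others are rejected with probability at least $3/4$. Thus $\max\nu^*\ge1/2$, and (6) gives $\log|T|\lesssim n^2\rho^4$.

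**Step 3: other scales.** Let $u\ge2\rho$. A $u$-separated subset of $\mathcal F$ inside a ball of radius $2u$ has distances in $[u,4u]$. Shrinking it toward one of its points by the factor $2\rho/u$ gives a subset of $\mathcal F$ as above. Maximal separated sets are nets, which proves the first claim. The second follows by iteration, because $\mathcal F$ has diameter less than $2$. ∎

## Appendix B. Proof of Lemma 3.1

Passing to $\mathcal C-\mathcal C$ and $T-T$ changes only constants. We may therefore assume that $T$ is symmetric, contains $0$ and lies in the ball of radius $D$. Work in the span of $T$. Let $G$ be a standard Gaussian vector there, and put
$$\|z\|_*=\max_{F\in T}\langle z,F\rangle,\qquad\ell=\lceil2\log_2(2+D/\delta)\rceil,\qquad\sigma=\ell\delta/\sqrt k .$$

**Step 1: fitting noise.** The midpoint of two points of $T$ lies in $\mathcal C$. It is therefore a point of $T$ plus an error of norm at most $\delta$. Let $E$ be the set of these errors, one for each pair, so that $|E|\le e^{2k}$. By induction, every average $z$ of $2^\ell$ points of $T$ has the form $F+e$, with $F\in T$ and $e\in\ell\operatorname{conv}E$. In particular, $\|z\|^2\ge\|F\|^2/2-\ell^2\delta^2$.

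By independent sampling, each $x\in\operatorname{conv}T$ is the mean of a random average $z$ of this kind, with
$$\mathbb E\|z\|^2\le\|x\|^2+D^22^{-\ell}\le\|x\|^2+\delta^2.$$
It follows that
$$\Phi:=\max_{x\in\operatorname{conv}T}\Big\{\langle G,x\rangle-\frac{\|x\|^2}{2\sigma}\Big\}\le\max_{F\in T}\Big\{\langle G,F\rangle-\frac{\|F\|^2}{4\sigma}\Big\}+\ell\max_{e\in E}\langle G,e\rangle+\frac{\ell^2\delta^2}\sigma .$$
Each variable in the first maximum on the right has exponential moment one at $1/(2\sigma)$. That maximum therefore has mean at most $2\sigma k$. The maximum over $E$ has mean at most $2\delta\sqrt k$. Hence $\mathbb E\Phi\le5\sigma k$.

Write the maximizer defining $\Phi$ as $\sigma y(G)$. Its optimality condition states that $\|G-y\|_*=\langle G-y,\sigma y\rangle$. Thus $\Phi=\|G-y\|_*+\sigma\|y\|^2/2$, and
$$\mathbb E\|G-y\|_*\le5\ell\delta\sqrt k,\qquad\mathbb E\|y\|^2\le10k. \tag{7}$$

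**Step 2: linearization.** Let $y=\sum_{j\ge0}y_j$ be the Hermite expansion. Its linear part is $y_1=QG$, where the matrix $Q$ has squared Frobenius norm at most $10k$.

For $|r|\le1$, define $P_ry(G)=\mathbb E\{y(rG+\sqrt{1-r^2}\,G')\mid G\}$, where $G'$ is an independent copy of $G$. Then $P_ry=\sum_jr^jy_j$. By Jensen's inequality, $P_r$ does not increase expected $\|\cdot\|_*$ norms.

Bernstein's inequality states that $|q'(0)|\le2\ell\sup_{[-1/2,1/2]}|q|$ for polynomials $q$ of degree at most $\ell$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2\ell$, with $\int r^jd\nu=1(j=1)$ for $0\le j\le\ell$. Its higher moments are at most $\ell2^{-\ell}$ in absolute value. Therefore
$$\int P_r(G-y)\,d\nu(r)=(I-Q)G-e',\qquad\mathbb E\|e'\|^2\le10k\ell^24^{-\ell}.$$
Using (7), $\|\cdot\|_*\le D\|\cdot\|$ and $D2^{-\ell}\le\delta$, we obtain
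$$\mathbb E\max_{F\in T}\langle G,(I-Q^T)F\rangle=\mathbb E\|(I-Q)G\|_*\lesssim\ell^2\delta\sqrt k . \tag{8}$$

**Step 3: the projection.** By the singular value decomposition, $Q^T=Q_1+Q_2$ with $\operatorname{rank}Q_1\le40k$ and $\|Q_2\|_{\rm op}\le1/2$. Let $\Pi$ project onto the range of $(I-Q_2)^{-1}Q_1$. The identity
$$z-(I-Q_2)^{-1}Q_1z=(I-Q_2)^{-1}(I-Q^T)z$$
shows that $\|(I-\Pi)z\|\le2\|(I-Q^T)z\|$. So $M$ points of $(I-\Pi)T$ that are $u$-separated give $M$ points of $(I-Q^T)T$ that are $u/2$-separated. By Sudakov's inequality (Vershynin, 2018, Theorem 7.4.1), the left side of (8) is at least $cu\sqrt{\log M}$. This proves the claim. ∎

## Appendix C. Proof of Theorem 3.2

The definitions and $2\alpha\ge1$ give
$$h^\alpha=H^{2\alpha}=\Delta,\qquad H\ge\Delta\ge k/n,\qquad(H\Delta)^2=\Delta^\kappa\ge\max\{1/n,\ \rho^4,\ L^4k\rho^2/n\}. \tag{9}$$
In particular, $1/(nH)\le1/(nh)\le\Delta^2$.

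Events of probability $O(1/n)$ contribute $O(1/n)$ to the risk. We therefore condition on folds 1 and 2, and assume that (2) and the conclusions of Lemma 2.2 hold. Since $\kappa\le4$ and $\rho^2\le\Delta$, (3) gives
$$\int(v^4+f^4+\psi_1^4+\psi_2^4)\,dx\lesssim\Delta. \tag{10}$$

### C.1 The estimated residual functions

We have $\psi_2^H\in\mathcal C_2$, and
$$\operatorname{dist}(\psi_1^H,\mathcal C_1)\lesssim\|vf\|+H^\alpha\lesssim\sqrt\Delta.$$
Also $\delta^2\asymp\rho^2/H\le\Delta$. Hence $(I-\Pi_j)\psi_j^H$ is within $O(\sqrt\Delta)$ of the net used in Step 2 of the algorithm.

By Lemma 3.1 and (9), the logarithm of the size of this net is at most a constant times $L^4k\rho^2/(H\Delta)\le nH\Delta$. Moreover $L\le\sqrt n\le nH\Delta$. Since $\Delta$ is small, Lemma 2.2 applies, with $\sigma^2\lesssim1/H$. It gives
$$\|\hat\chi_j-(I-\Pi_j)\psi_j^H\|^2\lesssim\Delta .$$

By Markov's inequality, $S^c$ has measure $O(k/n)=O(\Delta)$. The functions $\psi_j$ are bounded. Using (5), we can therefore write
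$$\hat\psi_j=\psi_j+\beta_j+\xi_j,\qquad\|\beta_j\|^2\lesssim\Delta,$$
where $\beta_j$ is nonrandom and $\xi_1,\xi_2$ are independent and centered.

By (5), $\mathbb E\xi_j^2(x)\lesssim1_S(x)\Pi_j(x,x)/(nH)$. Further, $\langle\xi_j,\phi\rangle$ is a centered average of $R_j^H\,\{\Pi_j(1_S\phi)\}(X)$. Thus
$$\mathbb E\langle\xi_j,\phi\rangle^2\lesssim\Delta^2\|\phi\|^2,\qquad\mathbb E\|\xi_j\|^2\lesssim\frac k{nH}\le1,\qquad\sup_x\mathbb E\xi_j^2(x)\lesssim\frac1H. \tag{11}$$
In particular, $\mathbb E\|\hat\psi_j\|^2\lesssim1$.

### C.2 Bias

Let $\tilde f=1-\int K_Hp\,da/\hat g$. This function is bounded, and $\|\tilde f-f\|_\infty\lesssim\sqrt\Delta$. By (4) and (5), the mean of the untruncated $\hat\theta$ given folds 1–4 is
$$\theta-\langle v,s\rangle+\langle\psi_1,\hat\psi_2\rangle+\langle\psi_2,\hat\psi_1\rangle-\int(1-\tilde f)\hat\psi_1\hat\psi_2+O\{\Delta(1+\|\hat\psi_1\|+\|\hat\psi_2\|)\}.$$
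The last term has expectation $O(\Delta)$. Put $D_j=\beta_j+\xi_j$ and use $(1+f)\psi_1\psi_2=(1-f^2)vs$. The remaining terms, less $\theta$, equal
$$-\int f^2vs+\int(\tilde f-f)\psi_1\psi_2+\langle\tilde f\psi_2,D_1\rangle+\langle\tilde f\psi_1,D_2\rangle-\int(1-\tilde f)D_1D_2 .$$

The first two terms are $O(\Delta)$ by (10) and Hölder's inequality. Next, (10) gives $\|\tilde f\psi_j\|\lesssim\sqrt\Delta$. Together with (11) and the bound on $\beta_j$, this shows that the third and fourth terms have expected absolute value $O(\Delta)$.

In the last term, the $\beta_1\beta_2$ part is $O(\Delta)$ by the Cauchy–Schwarz inequality. Each other part is the inner product of some $\xi_j$ with an independent function of bounded mean squared norm. By (11), it too has expected absolute value $O(\Delta)$.

### C.3 Variance

It remains to bound the sampling error on fold 5. By (5), the average of the first three terms of the estimator has expected conditional variance $O\{1/(nh)\}=O(\Delta^2)$.

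For the fourth term, put $u_j=\psi_j+\xi_j$ and write
$$\hat\psi_1\hat\psi_2=\beta_1\beta_2+(u_1\hat\psi_2+\beta_1u_2).$$
The centered average involving $\beta_1\beta_2$ has expected absolute value at most
$$2\,\mathbb E|K_H\beta_1\beta_2/\hat g|\lesssim\|\beta_1\|\|\beta_2\|\lesssim\Delta.$$
By independence and (11), $\mathbb E\|u_1\hat\psi_2+\beta_1u_2\|^2\lesssim1/H$. The corresponding average therefore has expected conditional variance $O\{1/(nH^2)\}=O(\Delta^2)$. Truncating $\hat\theta$ to $[0,1]$ only reduces the error. ∎

## Appendix D. Proofs of Propositions 4.2 and 4.3

Fix a smooth function $\phi$ supported in $\{|u|\le t\wedge(1-t)\}$, with $\phi(0)=1$, $|\phi|\le1$ and $\int\phi=0$. Put $\phi_H(a)=\phi\{(a-t)/H\}$.

We use the following form of Le Cam's method. Suppose that two priors, indexed by $\sigma=\pm1$, give mixtures at total variation distance at most $1/2$. Suppose also that $\sigma(\theta-1/2)\ge\epsilon$ with probability at least $7/8$ under prior $\sigma$. Then $\mathcal R_n\ge\epsilon/8$. Indeed, under one of the priors, the sign of $\hat\theta-1/2$ differs from $\sigma$ with probability at least $1/4$.

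### D.1 Proof of Proposition 4.2

**Step 1: construction.** Set $H=(r/n)^{1/(2\alpha+1)}$, $\delta=cH^\alpha$ and $M=\lceil e^{C_1r}\rceil$, with $c$ small and $C_1$ large.

Split the covariate cube into halves $\mathcal X_0$ and $\mathcal X_1$. Split $\mathcal X_0$ into $\Lambda$ equal strips indexed by $\mathcal I$, and strip $k$ into $k$ equal cells. Split $\mathcal X_1$ into $n^3$ equal cells. Each cell carries a Haar function, equal to $1$ on half of the cell and $-1$ on the other half.

For $j=1,\dots,2M$, let $F_j$ and $W_j$ be the sums of the Haar functions in $\mathcal X_0$ and $\mathcal X_1$ respectively, all with independent random signs. With $\sigma_j=(-1)^j$, put
$$p_j=1+\delta\phi_H(F_j+W_j),\qquad\mu_j=\tfrac12+\delta\phi_H(F_j+\sigma_jW_j)-\sigma_j\delta^2\phi_H^2\,1_{\mathcal X_1}.$$
Let $\mathcal D$ and $\mathcal M$ be the convex hulls of these functions. Assumptions 1–2 hold for small $c$, and $X$ is uniform. At $(\mu_j,p_j)$ we have $\theta=1/2-\sigma_j\delta^2/2$. Claim 2 follows from $\|\delta\phi_H\|^2\asymp r/n$. We show that claims 1 and 3 each hold with probability at least $3/4$ over the signs, so that some choice of signs satisfies both.

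**Step 2: the labels can be detected.** Let $\Xi$ be a $q\times2M$ matrix of independent signs. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1), applied to an $\ell_1$ ball, states that
$$\mathbb E\sup_{|z|_1\le2}\big|\,q^{-1/2}|\Xi z|_2-|z|_2\big|\lesssim\sqrt{\log(2M)/q}.$$
Apply it to the sign matrices of the $\Lambda$ strips and of $\mathcal X_1$. By Markov's inequality, with probability at least $3/4$ every one of these suprema is at most $C\Lambda\sqrt{r/q}$, where $q$ is the corresponding number of cells.

Every difference has the form
$$\psi=\delta\phi_H\sum_jz_j(F_j+\sigma_j'W_j)+z_0\phi_H^21_{\mathcal X_1},$$
where $z=(z_1,\dots,z_{2M})$ has $|z|_1\le2$ and $\sigma_j'\in\{\pm1\}$. Let $U_k$ be spanned by $\phi_H^21_{\mathcal X_1}$ and by $\phi_H$ times the Haar functions in the strips of index at most $k$. The last term of $\psi$ and its Haar components are mutually orthogonal. Hence
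$$\|(I-\Pi_{U_k})\psi\|\le\|\delta\phi_H\|\big(|z|_2+C\Lambda\sqrt{r/k}\big),$$
while strip $k$ alone gives
$$\|\Pi_{U_k}\psi\|\ge(2\Lambda)^{-1/2}\|\delta\phi_H\|\big(|z|_2-C\Lambda\sqrt{r/k}\big).$$
Eliminating $|z|_2$ proves claim 3.

**Step 3: the labels cannot be identified.** We use a soft-covering argument (Wyner, 1975). Let $Q_j$ be the likelihood ratio of $n$ observations from $(\mu_j,p_j)$ relative to $(1/2,1)$. Under this reference law,
$$\mathbb EQ_j^2\le(1+C\delta^2H)^n\le e^{Cr},$$
where $C$ does not depend on $C_1$.

The $Q_j$ with $\sigma_j=\sigma$ are iid functions of the signs. Let $\bar Q_\sigma$ be their mean. The expected $L_1$ distance between their average and $\bar Q_\sigma$ is at most $(e^{Cr}/M)^{1/2}$, which is at most $1/100$ for large $C_1$. So with probability at least $3/4$, the two distances sum to at most $8/100$.

For an observation in $\mathcal X_1$, averaging over the sign of its cell sends $p_j$ to $1$ and $\mu_jp_j$ to $1/2$. The likelihood of the observations in $\mathcal X_0$ does not involve $\sigma_j$. Hence $\bar Q_1=\bar Q_{-1}$ unless two observations share a cell of $\mathcal X_1$. That event has probability at most $1/n$ under both laws.

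The uniform mixtures over even and odd $j$ are thus within $1/2$ in total variation. Le Cam's method gives $\mathcal R_n\gtrsim\delta^2\asymp(r/n)^{2/\kappa}$. ∎

### D.2 Proof of Proposition 4.3

Let $J=\lceil\sqrt L\rceil$, and take $k$ disjoint cells of measure $e^{-J}/n$. For $\sigma=\pm1$ and angles $\Theta_i\in\{\pi j/J:0\le j<2J\}$, define on cell $i$
$$p(a,x)=1-c\,\phi_1(a)\cos\Theta_i,\qquad\mu(a,x)=\frac12+\frac{c\,\sigma\cos(J\Theta_i)}{p(a,x)}.$$
Elsewhere put $p=1$ and $\mu=1/2$, and take convex hulls. Assumptions 1–2 hold for small $c$, and $X$ is uniform. The differences span a space of dimension at most $(2J+1)k$.

Under prior $\sigma$, let the angles be independent and uniform on their grid. On this grid $\cos(J\Theta)=\pm1$, and $\mathbb Ee^{\mathrm iq\Theta}$ is one if $2J$ divides $q$ and zero otherwise. Expanding $\cos^l\Theta$ in exponentials shows that
$$\mathbb E\{\cos(J\Theta)\cos^l\Theta\}\ \text{ is zero for }l<J,\text{ equals }2^{1-J}\text{ for }l=J,\text{ and is always nonnegative.} \tag{12}$$

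In cell $i$, the conditional density of $(Y,A)$ is $p/2+(2y-1)c\sigma\cos(J\Theta_i)$. Consider a product of at most $J$ such densities. Its part that depends on $\sigma$ is $\sigma\cos(J\Theta_i)$ times a polynomial in $\cos\Theta_i$ of degree less than $J$. By (12), this part has mean zero. The two mixtures therefore agree unless some cell contains more than $J$ observations. This has probability at most $ke^{-J(J+1)}\le e^{-J}\le1/2$.

Finally,
$$\sigma\Big(\theta-\frac12\Big)=\frac{ce^{-J}}n\sum_{i=1}^k\frac{\cos(J\Theta_i)}{1-c\cos\Theta_i}.$$
The summands are bounded and iid. By (12) and the geometric series, their mean is at least $(c/2)^J$. Since $\sqrt k\,(c/2)^J\to\infty$, the sum exceeds $k(c/2)^J/2$ with probability tending to one. Le Cam's method completes the proof. ∎

## Appendix E. Proof of Theorem 4.4

For the upper bound, Lemma 2.1 gives (1) at resolution $2\rho$ with $k\asymp n^2\rho^4L$. Apply Theorem 3.2, noting that $\rho^4\le n\rho^6$.

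For the lower bound, it suffices to treat the three terms separately. Let $c_1$ be a small constant.

*First term.* Take $\mathcal D=\{1\}$. Let $\mathcal M$ be the segment from $1/2$ to $1/2+c_1h^\alpha\phi_h$, where $h=n^{-1/(2\alpha+1)}$. Its diameter is less than $n^{-1/2}$, so the model is vacuously $\rho$-testable. The endpoints have $n$-sample Kullback–Leibler divergence $O(c_1^2)$, and their targets differ by $c_1n^{-1/\kappa}$. The two-point bound gives $\mathcal R_n\gtrsim n^{-1/\kappa}$.

*Second term.* Put $k=\lfloor c_1n^2\rho^4\rfloor$. If $k=0$, the first term dominates. Otherwise apply Proposition 4.2 with $\mathcal I=\{k\}$ and $r=k^{3/4}$. By Lemma 4.1, the model is testable at radius $Ck^{1/4}n^{-1/2}\le\rho$. Its risk is at least of order $(k^{3/4}/n)^{2/\kappa}\asymp(n\rho^6)^{1/\kappa}$.

*Third term.* Put $k=\lfloor c_1n^2\rho^4/L\rfloor$. If $k<\sqrt n$, then $n\rho^4\lesssim Ln^{-1/2}$ and the first term dominates. Otherwise the model of Proposition 4.3 is $\rho$-testable by Lemma 4.1. Its risk is at least $e^{-C\sqrt L}n\rho^4$ after enlarging $C$. ∎

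## Appendix F. Proof of Theorem 4.5

Put $\gamma=2/\tau-4\ge2$ and $\epsilon(n)=n^{-1/(2+\gamma)}$, so that $a_n=\epsilon(n)^{4/\kappa}$.

**Part 1.** For $u\le2$, apply Lemma 2.1 with $\rho=u/2$ at a sample size of order $u^{-1/\tau}$. This gives
$$\log N(\mathcal F,u)\le\log N(\mathcal F,2u)+Cu^{-\gamma}.$$
Summing over dyadic scales gives $\log N(\mathcal F,u)\lesssim u^{-\gamma}$. Now apply Proposition 2.3 at resolution $\epsilon(n)$, with $k\asymp n\epsilon(n)^2$.

**Part 2.** For all large $i$, put
$$n_i=2^i,\qquad r_i=n_i\epsilon(n_i)^2=\epsilon(n_i)^{-\gamma},\qquad\mathcal I_i=\{1,2,4,\dots,n_i^3\}.$$
Let $\mathcal P_i$ be the corresponding model of Proposition 4.2. Partition the covariate cube into slabs of volumes $\omega_i\asymp i^{-2}$. Place a rescaled copy of $\mathcal P_i$ on slab $i$, and let the nuisance functions vary freely across slabs. The resulting model $\mathcal P$ is convex, and $X$ is uniform.

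To verify testability at sample size $n$, choose a power of two $k\asymp n^{2-4\tau}$. Then $k^{1/4}n^{-1/2}\asymp k^{-1/\gamma}\asymp n^{-\tau}$. We choose a subspace on each slab.

- If $r_i\ge k$, take the zero subspace. The differences of $\mathcal P_i$ have norm $O(k^{-1/\gamma})$.
- If $r_i<k\le n_i^3$, take $U_k$. Here $r_i/\sqrt{n_ik}=r_i^{1/2-1/\gamma}k^{-1/2}\le k^{-1/\gamma}$, because $\gamma\ge2$.
- If $k>n_i^3$, take the span of all differences.

The last two cases involve only indices $i\lesssim L$, and each contributes dimension $O(k)$. The direct sum $U$ thus has dimension $O(kL)$. Summing squared norms over slabs shows that every difference of $\mathcal P$ satisfies
$$\|\psi\|\lesssim L(\|\Pi_U\psi\|+k^{-1/\gamma}).$$
By Lemma 4.1, $\mathcal P$ is $O(L^3n^{-\tau})$-testable.

For the risk, choose $i$ with $n\le n_i<2n$, and fix the nuisance functions on all other slabs. An observation from this submodel can be simulated from one observation of $\mathcal P_i$. Its target is a known constant plus $\omega_i$ times the target in $\mathcal P_i$. Therefore
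$$\mathcal R_n(\mathcal P)\ge\omega_i\mathcal R_{n_i}(\mathcal P_i)\gtrsim L^{-2}\epsilon(n_i)^{4/\kappa}\asymp a_n/L^2 .\qquad∎$$
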